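# Training Losses for Smallest Conformal Mask Sets: A Resolution-Free Guarantee for the IoU Energy Score and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A conformal prediction set for instance segmentation is a short list of masks, one of which should have high Intersection-over-Union (IoU) with the truth. We ask how a model should be trained for these lists to be as short as possible. We prove that the generalized energy distance (GED), the usual evaluation metric for ambiguous segmentation, controls the coverage of every list. Between any two distributions on nonempty masks, at any resolution, the coverage of $m$ masks drops by at most $3m\,\mathrm{GED}^{\varepsilon^2/24}$ once the IoU threshold is relaxed by $\varepsilon$. Given enough IID calibration data, an excess IoU energy score of $(\delta/3m)^{24/\varepsilon^2}$ therefore yields valid conformal sets of nearly minimal expected size. The benchmark is every predictor that uses at most $m$ masks and meets slightly stricter targets. The order $1/\varepsilon^2$ of the exponent is optimal. For small $\varepsilon$, suitable $\delta$ and arbitrarily large $m$, no bounded proper loss that draws at most $\sqrt m$ model samples improves on it, whatever calibration procedure follows. A loss that uses model probabilities avoids this barrier: for the log loss of a MinHash sketch, an excess of order $\varepsilon^2\delta^2/\log(m/\delta)$ per bit suffices. Our results are statistical, and we make no claim about running time.

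## 1 INTRODUCTION

An image and a query pixel often do not determine a single object. Two adjacent parcels may be one field or two, and enlarging one predicted mask cannot express both readings. Lu et al. (2026) therefore predict a set of masks, calibrated so that with probability $1-\alpha$ some member reaches IoU $\tau$ with the truth. They obtain candidates by sweeping a parameter of a pretrained model.

Their experiments show that the model is the bottleneck. Many pairs $(\alpha,\tau)$ are infeasible because the sweep never produces the right alternative. They observe that ordinary segmentation losses do not reward plausible alternatives, and they leave suitable training strategies as an open problem.

A solution should be a loss whose small value forces the conformal sets to be nearly as small as those built from the true conditional distribution. Strict propriety is too weak for this. There are exponentially many masks, so a bound that passes through total variation on masks deteriorates with the resolution. We want a bound in which the number of pixels does not appear.

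We give three results. (1) The IoU energy score, which needs two model samples and one annotation per query, has such a bound. Its excess risk is the GED. We turn the bound into a conformal algorithm with finite sample validity and an oracle inequality for set size (Theorems 2.1 and 2.2). (2) For sets of at most $m$ masks and IoU slack $\varepsilon$, the excess it requires is $m^{-O(1/\varepsilon^2)}$ as $m\to\infty$. In the worst case, every bounded proper loss using at most $\sqrt m$ samples requires $m^{-\Omega(1/\varepsilon^2)}$ (Theorem 3.1). That theorem uses a small coverage slack. With an exponent that is nearly as large, the loss can confuse coverage $0.99$ with coverage $0.01$ (Theorem 3.2). (3) The log loss of a short random sketch needs only an excess inversely proportional to $\varepsilon^{-2}\log m$ (Theorem 3.3).

### 1.1 Related Work

**Size of conformal sets.** Lu et al. (2026) minimize the number of sweep parameters with an asymptotic coverage guarantee. Their finite sample version gives up minimality. Wang et al. (2023) form conformal sets from balls around model samples. Known optimality results typically assume accurate conditional probabilities (Sadinle et al., 2019) or compete with a class of bounded VC dimension (Gao et al., 2025). We assume only a small training loss and compete with all predictors of at most $m$ masks.

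**Diverse segmentation.** Kohl et al. (2018) introduced the GED with IoU as a metric for ambiguous segmentation. It is widely used, although it is criticized for favoring overly diverse samples (see De Sousa Ribeiro et al., 2025). The corresponding loss is a kernel score (Gneiting and Raftery, 2007), and training with such scores is not new (Bouchacourt et al., 2016). Other methods train a collection of proposals directly (Guzmán-Rivera et al., 2012; Gerard and Sullivan, 2026). We know of no earlier resolution-free bound relating the GED to the coverage of a set of masks.

**Regret transfer and kernel distances.** For the expected IoU of one mask, regret bounds follow from kernel comparison inequalities (Ciliberto et al., 2016). Zhang (2026) gives explicit ones using MinHash features. Those arguments use linearity of the target in the features, which fails for the event that the best of $m$ masks exceeds a threshold. A detour through the Wasserstein distance loses dimension independence: on a Euclidean ball, its Hölder exponent with respect to a bounded kernel distance is at most two over the dimension (Vayer and Gribonval, 2023). For the related class of intersections of $m$ halfspaces with a margin, Chandrasekaran et al. (2024) obtain agnostic learning bounds quasi-polynomial in $m$. Frongillo et al. (2022) characterize proper losses computed from model samples, and Kurkin et al. (2025) show that kernel distances can be exponentially small in the dimension. Our lower bounds concern distributions that differ on a short list.

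**Tools we borrow.** The upper bound uses one-bit MinHash (Broder, 1997; Li and König, 2010), the enumeration of short sketches from nearest neighbor search (Kushilevitz et al., 2000), and a power series for the IoU kernel (Bouchard et al., 2013; Tripp et al., 2023). The lower bounds draw on the block encoding of Andoni et al. (2006) and on random relabeling as in the pattern matrix method (Sherstov, 2011). Theorem 3.2 also uses a theorem of Sherstov (2022).

## 2 METHOD

### 2.1 Setting

- A mask is a nonempty subset of $N$ pixels. For a set $L$ of masks, put $\mathrm{IoU}(y,L)=\max_{c\in L}|y\cap c|/|y\cup c|$, with value $0$ if $L$ is empty.
- The input $X$ is an image with a query pixel. Given $X=x$, the true mask $Y$ has law $P_x$. A model assigns a law $Q_x$ to each $x$. It is trained on separate data and treated as fixed.
- The coverage of $L$ under $P$ at threshold $t$ is $\mathrm{cov}_P(L,t)=\mathbb P_{Y\sim P}(\mathrm{IoU}(Y,L)\ge t)$.
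- For a loss $S(Q,y)$, put $S(Q,P)=\mathbb E_{Y\sim P}S(Q,Y)$ and $\Delta_S(P,Q)=S(Q,P)-S(P,P)$. The loss is *proper* if $\Delta_S\ge0$. The *excess risk* of a model is $\mathbb E\,\Delta_S(P_X,Q_X)$.

Throughout, $\alpha,\tau,\varepsilon,\delta\in(0,1)$ and $m\ge1$. Our benchmark is

$$\mathrm{OPT}_m(\alpha,\tau)=\inf\Big\{\mathbb E|C(X)| \;:\; |C(X)|\le m,\ \ \mathbb P\big(\mathrm{IoU}(Y,C(X))\ge\tau\big)\ge1-\alpha\Big\}.$$

The infimum ranges over all measurable, possibly randomized predictors, and is $\infty$ if none qualifies. These predictors may know the true distribution, use arbitrary masks, and vary their size with the query.

**Assumption 1.** The calibration pairs $(X_i,Y_i)_{i\le n}$ and the test pair $(X_{n+1},Y_{n+1})$ are IID copies of $(X,Y)$.

### 2.2 From the Training Loss to Coverage

The *IoU energy score* draws independent masks $Z,Z'\sim Q$ and charges

$$S(Q,y)=\mathbb E\big[1+\mathrm{IoU}(Z,Z')-\mathrm{IoU}(Z,y)-\mathrm{IoU}(Z',y)\big].$$

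With $Y,Y'\sim P$ also independent, its excess $\Delta_S(P,Q)$ is

$$\mathrm{GED}(P,Q)=\mathbb E\,\mathrm{IoU}(Y,Y')+\mathbb E\,\mathrm{IoU}(Z,Z')-2\,\mathbb E\,\mathrm{IoU}(Y,Z).$$

This is the quantity that Kohl et al. (2018) denote by $D^2_{\mathrm{GED}}$.

To build small sets, we need the model to predict the coverage of every set it might select. We measure the worst error by the *coverage discrepancy*

$$\rho_{m,\varepsilon}(P,Q)=\sup_{|L|\le m,\ t\in\mathbb R}\max\big\{\mathrm{cov}_P(L,t)-\mathrm{cov}_Q(L,t-\varepsilon),\ \mathrm{cov}_Q(L,t)-\mathrm{cov}_P(L,t-\varepsilon)\big\},$$

which lies in $[0,1]$.

**Theorem 2.1.** *For every $N$ and all distributions $P,Q$ on masks,*

$$\rho_{m,\varepsilon}(P,Q)\le 3m\,\mathrm{GED}(P,Q)^{\varepsilon^2/24}.$$

There is no condition on the sizes or shapes of the masks, or on the dependence between pixels. The proof (Appendix A.2) has two steps. A random sketch of $O(\varepsilon^{-2}\log m)$ bits decides whether a mask is covered, up to the slack $\varepsilon$. The GED in turn controls the whole joint law of that sketch, at the cost of a constant factor per bit.

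### 2.3 Conformal Algorithm

Algorithm 1 uses the model to distribute masks among the $n+1$ queries. As in Lu et al. (2026), the labels then calibrate a certified IoU threshold.

> **Algorithm 1: Conformal mask sets of minimal total size**
>
> **Input:** calibration data, test input $X_{n+1}$, model $Q$, targets $\alpha,\tau$, slacks $\varepsilon,\delta$, cap $m$.
>
> 1. For $i\le n+1$, define $q_i(L)=\mathrm{cov}_{Q_{X_i}}(L,\tau+\varepsilon)$.
> 2. Choose sets $L_1,\dots,L_{n+1}$ of at most $m$ masks each that minimize $\sum_i|L_i|$ subject to $\sum_iq_i(L_i)\ge(n+1)(1-\alpha+4\delta)$. Break ties uniformly at random. If there is no feasible choice, take all sets empty.
> 3. For $i\le n$, compute $s_i=\mathrm{IoU}(Y_i,L_i)$.
> 4. Let $\hat\theta$ be the $\lfloor\alpha(n+1)\rfloor$-th smallest of $s_1,\dots,s_n$, or $0$ if this index is $0$.
>
> **Output:** the set $\hat C=L_{n+1}$ and the threshold $\hat\theta$.

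Step 2 treats the inputs symmetrically and reads no labels. Exact minimization therefore preserves exchangeability, and the sets need not be nested.

**Theorem 2.2.** *Under Assumption 1, for every model and every $n$,*

$$\mathbb P\big(\mathrm{IoU}(Y_{n+1},\hat C)\ge\hat\theta\big)\ge1-\alpha .$$

*Suppose also that $\mathrm{OPT}_m(\alpha-6\delta,\tau+2\varepsilon)<\infty$, that $n\ge\delta^{-2}\log(m/\delta)$, and that*

$$\mathbb E\,\mathrm{GED}(P_X,Q_X)\le\Big(\frac{\delta}{3m}\Big)^{24/\varepsilon^2}.\tag{1}$$

*Then $\mathbb P(\mathrm{IoU}(Y_{n+1},\hat C)\ge\tau)\ge1-\alpha$, $\ \mathbb P(\hat\theta\ge\tau)\ge1-\delta$, and*

$$\mathbb E|\hat C|\le\mathrm{OPT}_m(\alpha-6\delta,\tau+2\varepsilon)+\delta .$$

*Condition (1) may be replaced by the weaker condition $\mathbb E\,\rho_{m,\varepsilon}(P_X,Q_X)\le\delta$.*

The proof is in Appendix A.3.

**Which targets are feasible?** Under (1), any pair of targets attainable with $m$ masks is attained up to the slacks. The remaining infeasibility comes from ambiguity in the images themselves.

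**Restricted candidates.** Step 2 can be limited to a pool of masks depending on each input, such as the outputs of a parameter sweep. The same proof then applies, with the benchmark limited to that pool.

## 3 COMPARISON WITH OTHER LOSSES

Condition (1) is demanding. This section examines whether another loss can ask for less.

### 3.1 Baselines

**Pixelwise losses and Dice.** Let $N$ be even. Let $P$ be uniform on one half of the image and its complement, and let $Q$ be uniform on all masks of size $N/2$. The pixel marginals agree, so a loss that sees only marginals cannot distinguish the two models. The energy distance built from the Dice coefficient also vanishes, because Dice is bilinear on masks of equal size.

Two masks cover $P$ perfectly. Under $Q$, a mask $c$ can reach IoU $\tau>1/2$ only if $|c|\ge\tau N/2$ and $|c\cap Y|\ge\tau|c|$. By Hoeffding's inequality for sampling without replacement, this has probability at most $e^{-\tau(\tau-1/2)^2N}$. Thus these losses can fail at zero excess.

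**Log loss of the whole mask.** Pinsker's inequality gives discrepancy at most $\delta$ when the excess is $2\delta^2$. This loss can be of order $N$, so the condition asks for an excess of order $\delta^2/N$ per pixel.

### 3.2 Results

A *$k$-sample loss* has the form $S(Q,y)=\mathbb E\,s(Z_1,\dots,Z_k,y)$, where the $Z_j$ are independent draws from $Q$ and $|s|\le4$. The bound only fixes the scale. This class contains the score of every kernel bounded by one, including kernels on pretrained features. The function $s$ may depend on $N,m,\alpha,\tau$ and $\varepsilon$.

A *procedure* is any randomized map from a model, calibration data and a test input to a set of masks.

**The exponent has the optimal order.**

**Theorem 3.1.** *Fix $\alpha,\tau\in(0,1)$. There is $c>0$ such that, for every sufficiently small $\varepsilon$, there are $\delta>0$ and arbitrarily large $m$, each with a resolution $N$, for which the following holds. For every proper $k$-sample loss with $k\le\sqrt m$, every $n$ and every procedure $\hat C$, there are a data distribution and a model such that:*

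- *the excess risk is at most $m^{-c/\varepsilon^2}$ and $\mathrm{OPT}_m(\alpha-\delta,\tau+\varepsilon)<\infty$;*
- *under Assumption 1, either $\mathbb P(\mathrm{IoU}(Y_{n+1},\hat C)\ge\tau)<1-\alpha$ or $\mathbb E|\hat C|>(1+c\varepsilon^2)\,\mathrm{OPT}_m(\alpha-\delta,\tau+\varepsilon)$.*

Theorem 2.2, applied with slacks $\varepsilon/2$ and $\delta/6$, meets the same benchmark at excess $m^{-97/\varepsilon^2}$ for large $m$. The critical excess in this class of losses is therefore $m^{-\Theta(1/\varepsilon^2)}$, and two samples compared by IoU already attain it. More calibration data cannot remove the obstruction.

**The failure can be almost total.** The $\delta$ in Theorem 3.1 is exponentially small in $1/\varepsilon^2$. Nearly the same exponent is needed to get coverage right even to within a constant.

**Theorem 3.2.** *Fix $\tau,\zeta\in(0,1)$. There is $c>0$ such that, for every sufficiently small $\varepsilon$, there are arbitrarily large $m$, each with a resolution $N$, for which the following holds. For every proper $k$-sample loss $S$ with $k\le m^c$, there are $P,Q$ with*

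$$\Delta_S(P,Q)+\Delta_S(Q,P)\le m^{-1/\varepsilon^{2-\zeta}},$$

$$\max_{|L|\le m}\mathrm{cov}_P(L,\tau+\varepsilon)\ge0.99,\qquad\max_{|L|\le100m}\mathrm{cov}_Q(L,\tau)\le0.01 .$$

Both theorems are proved in Appendix B.

**A log loss avoids the barrier.** Order the pixels uniformly at random and give each an independent fair bit. The *one-bit MinHash* of a mask is the bit of its first pixel. Let $H(y)\in\{0,1\}^r$ collect $r$ independent such hashes, and let $Q^H$ be the law of $H(Z)$ for $Z\sim Q$, given $H$. The *sketch loss* is

$$S_r(Q,y)=-\tfrac1r\,\mathbb E_H\log_2Q^H\big(H(y)\big).$$

It is an average of $r$ binary cross-entropies, each bit being predicted from the earlier ones. Call a loss *normalized* if $S\ge0$ and $S(P,P)\le1$ for all $P$. The sketch loss and the IoU energy score are both normalized and proper, so their excess risks are on the same scale.

**Theorem 3.3.**

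*(a) Let $r=\lceil8\varepsilon^{-2}\log(2(m+1)/\delta)\rceil$. If the excess risk under $S_r$ is at most $\delta^2/(2r)$, then $\mathbb E\,\rho_{m,\varepsilon}(P_X,Q_X)\le\delta$. This condition can therefore replace (1) in Theorem 2.2.*

*(b) For $m\ge2$ and $\varepsilon\le1/4$, there is a resolution at which every normalized proper loss $S$ admits $P,Q$ with $\Delta_S(P,Q)\le33\,\varepsilon^2/\log_2m$ and $\rho_{m,\varepsilon}(P,Q)\ge1/2$.*

For fixed $\delta<1/2$, the sketch loss thus controls the coverage discrepancy at the best order in $m$ and $\varepsilon$ available to any normalized proper loss. The proof is in Appendix C.

## 4 DISCUSSION

Training with the IoU energy score suffices for conformal mask sets of nearly minimal size, at any resolution and without a tunable model parameter. The worst-case price is high, and it is shared by all bounded proper losses that use few samples. Predicting the bits of a random sketch lowers the price exponentially.

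Several qualifications apply. A small excess risk is a hypothesis, and we do not show that a given network reaches it. Condition (1) is far too strict to certify the GED values reported in practice. Exact minimization over all masks may take exponential time. The lower bounds use artificial masks at very high resolution, and they do not cover improper objectives such as best-of-$k$ training. Finally, the sketch loss requires probabilities conditional on a random hash, and we have not tested how well networks learn them.

## References

Andoni, A., Indyk, P., and Pătraşcu, M. (2006). On the optimality of the dimensionality reduction method. *FOCS*.

Bouchacourt, D., Kumar, M. P., and Nowozin, S. (2016). DISCO Nets: Dissimilarity coefficient networks. *NeurIPS*.

Bouchard, M., Jousselme, A.-L., and Doré, P.-E. (2013). A proof for the positive definiteness of the Jaccard index matrix. *Int. J. Approx. Reasoning*.

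Broder, A. (1997). On the resemblance and containment of documents. *Compression and Complexity of Sequences*.

Chandrasekaran, G., Klivans, A., Kontonis, V., Meka, R., and Stavropoulos, K. (2024). Smoothed analysis for learning concepts with low intrinsic dimension. *COLT*.

Ciliberto, C., Rosasco, L., and Rudi, A. (2016). A consistent regularization approach for structured prediction. *NeurIPS*.

De Sousa Ribeiro, F., et al. (2025). Flow stochastic segmentation networks. arXiv:2507.18838.

Frongillo, R., Kimpara, D., and Waggoner, B. (2022). Proper losses for discrete generative models. arXiv:2211.03761.

Gao, C., Shan, L., Srinivas, V., and Vijayaraghavan, A. (2025). Volume optimality in conformal prediction with structured prediction sets. *ICML*.

Gerard, S., and Sullivan, J. (2026). Deterministic mode proposals: An efficient alternative to generative sampling for ambiguous segmentation. arXiv:2603.20191.

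Gneiting, T., and Raftery, A. (2007). Strictly proper scoring rules, prediction, and estimation. *JASA*.

Guzmán-Rivera, A., Batra, D., and Kohli, P. (2012). Multiple choice learning: Learning to produce multiple structured outputs. *NeurIPS*.

Kohl, S., et al. (2018). A probabilistic U-Net for segmentation of ambiguous images. *NeurIPS*.

Kurkin, A., Shen, K., Pielawa, S., Wang, H., and Dunjko, V. (2025). Universality and kernel-adaptive training for classically trained, quantum-deployed generative models. arXiv:2510.08476.

Kushilevitz, E., Ostrovsky, R., and Rabani, Y. (2000). Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM J. Comput.*

Li, P., and König, A. C. (2010). b-Bit minwise hashing. *WWW*.

Lu, K., Kluger, D. M., Bates, S., and Wang, S. (2026). Conformal prediction sets for instance segmentation. *UAI*. arXiv:2602.10045.

Sadinle, M., Lei, J., and Wasserman, L. (2019). Least ambiguous set-valued classifiers with bounded error levels. *JASA*.

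Sherstov, A. (2011). The pattern matrix method. *SIAM J. Comput.*

Sherstov, A. (2022). The approximate degree of DNF and CNF formulas. *STOC*. Full version: arXiv:2209.01584.

Tripp, A., Bacallado, S., Singh, S., and Hernández-Lobato, J. M. (2023). Tanimoto random features for scalable molecular machine learning. *NeurIPS*.

Vayer, T., and Gribonval, R. (2023). Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. *JMLR*.

Wang, Z., Gao, R., Yin, M., Zhou, M., and Blei, D. (2023). Probabilistic conformal prediction using conditional random samples. *AISTATS*.

Zhang, M. (2026). Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549.

---

# Supplementary Material

## A Proofs of Validity and Efficiency

### A.1 Helpful Lemmas

Two masks have the same first pixel with probability equal to their IoU. Otherwise their bits are independent. Each coordinate of the sketch therefore satisfies

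$$\mathbb P\big(H_j(y)=H_j(y')\big)=\tfrac12\big(1+\mathrm{IoU}(y,y')\big).\tag{2}$$

Both lemmas hold for all integers $r\ge0$, the case $r=0$ being trivial.

**Lemma A.1.** $\ \rho_{m,\varepsilon}(P,Q)\le\mathbb E_H\mathrm{TV}(P^H,Q^H)+(m+1)e^{-r\varepsilon^2/8}$.

*Proof.* The empty set contributes no positive discrepancy, so fix $t$ and $L$ with $1\le|L|\le m$. Let $A_H(L,t)$ be the set of strings that agree with $H(c)$ in at least $r(1+t-\varepsilon/2)/2$ positions for some $c\in L$.

If $\mathrm{IoU}(y,L)\ge t$, then by (2) some $c\in L$ has expected agreement at least $r\varepsilon/4$ above this cutoff. Hoeffding's inequality gives $\mathbb P(H(y)\notin A_H)\le e^{-r\varepsilon^2/8}$. If $\mathrm{IoU}(y,L)<t-\varepsilon$, every $c\in L$ has expected agreement at least $r\varepsilon/4$ below the cutoff, so $\mathbb P(H(y)\in A_H)\le me^{-r\varepsilon^2/8}$. Hence every law $P$ satisfies

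$$\mathrm{cov}_P(L,t)-e^{-r\varepsilon^2/8}\le\mathbb E_HP^H\big(A_H(L,t)\big)\le\mathrm{cov}_P(L,t-\varepsilon)+me^{-r\varepsilon^2/8}.\tag{3}$$

The middle terms for $P$ and $Q$ differ by at most $\mathbb E_H\mathrm{TV}(P^H,Q^H)$. ∎

**Lemma A.2.** $\ \mathbb E_H\mathrm{TV}(P^H,Q^H)\le\frac12\big(2\,\mathrm{GED}(P,Q)\big)^{1/4}(2+\sqrt2)^{r/2}$.

*Proof.* Put $\nu=P-Q$, and write $\nu[f]=\sum_{y,y'}\nu(y)\nu(y')f(y,y')$. By Cauchy–Schwarz and (2),

$$4\big(\mathbb E_H\mathrm{TV}(P^H,Q^H)\big)^2\le2^r\,\mathbb E_H\sum_{s\in\{0,1\}^r}\big(P^H(s)-Q^H(s)\big)^2=\nu\big[(1+\mathrm{IoU})^r\big].$$

Define

$$G(y,y')=\frac{|y\cap y'|}{|y|+|y'|}=\int_0^\infty|y\cap y'|\,e^{-u|y|}e^{-u|y'|}\,du .$$

Then $0\le G\le\frac12$. The integral shows that $G$ is positive semidefinite, and by the Schur product theorem so are its entrywise powers. Moreover

$$\mathrm{IoU}=\sum_{j\ge1}G^j,\qquad1+\mathrm{IoU}=(1-G)^{-1}.$$

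Put $a_j=\nu[G^j]\ge0$. Then $a_0=0$ and $\sum_ja_j=\mathrm{GED}$, so $a_j\le\mathrm{GED}$. Dropping the cross terms between $P$ and $Q$, which are nonpositive, also gives $a_j\le2\cdot2^{-j}$. The geometric mean of these two bounds is $\sqrt{2\,\mathrm{GED}}\;2^{-j/2}$. Therefore

$$\nu\big[(1+\mathrm{IoU})^r\big]=\sum_{j\ge0}\binom{j+r-1}{j}a_j\le\sqrt{2\,\mathrm{GED}}\,\big(1-2^{-1/2}\big)^{-r}.$$

Finally, $(1-2^{-1/2})^{-1}=2+\sqrt2$. ∎

### A.2 Proof of Theorem 2.1

The two lemmas give, for every $r\ge0$,

$$\rho_{m,\varepsilon}\le0.6\,\mathrm{GED}^{1/4}e^{0.62r}+2m\,e^{-r\varepsilon^2/8}.$$

If $\mathrm{GED}=0$, let $r\to\infty$. If $\mathrm{GED}\ge1$, the claim is trivial. Otherwise take $r=\lfloor\frac13\log(1/\mathrm{GED})\rfloor$. Since $\frac14-\frac{0.62}3>\frac1{24}$, the first term is at most $0.6\,\mathrm{GED}^{1/24}$. The second is at most $2e^{1/8}m\,\mathrm{GED}^{\varepsilon^2/24}$. The result follows from $0.6+2e^{1/8}<3$. ∎

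### A.3 Proof of Theorem 2.2

**Validity.** Put $s_{n+1}=\mathrm{IoU}(Y_{n+1},L_{n+1})$ and $j=\lfloor\alpha(n+1)\rfloor$. Step 2 is symmetric in the inputs, so the triples $(X_i,Y_i,L_i)$ are exchangeable. If $s_{n+1}<\hat\theta$, then at most $j$ of the $n+1$ scores are less than or equal to $s_{n+1}$. At most $j$ indices can have this property. Hence $\mathbb P(s_{n+1}<\hat\theta)\le j/(n+1)\le\alpha$.

**Size.** Put $\rho_i=\rho_{m,\varepsilon}(P_{X_i},Q_{X_i})$. Theorem 2.1, Jensen's inequality and (1) give $\mathbb E\rho_i\le\delta$. For all $|L|\le m$,

$$\mathrm{cov}_{P_{X_i}}(L,\tau+2\varepsilon)-\rho_i\le q_i(L)\le\mathrm{cov}_{P_{X_i}}(L,\tau)+\rho_i .\tag{4}$$

Finiteness of the benchmark forces $\delta<1/6$. The condition on $n$ then gives $n\ge1/\delta$ and $\omega:=e^{-2(n+1)\delta^2}\le(\delta/m)^2$.

Let $C^*$ be any predictor admitted by the benchmark, run independently on each input. By (4), $\mathbb E\,q_i(C^*(X_i))\ge1-\alpha+5\delta$. By Hoeffding's inequality, the sets $C^*(X_i)$ are feasible in Step 2 with probability at least $1-\omega$. On that event $\sum_i|L_i|\le\sum_i|C^*(X_i)|$. Exchangeability gives

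$$\mathbb E|\hat C|\le\mathbb E|C^*(X)|+m\omega\le\mathbb E|C^*(X)|+\delta .$$

Now take the infimum over $C^*$.

**Coverage at $\tau$.** Put $p_i=\mathrm{cov}_{P_{X_i}}(L_i,\tau)$, and let $\bar p$ be the average of the $p_i$ over $i\le n+1$. By (4), $p_i\ge q_i(L_i)-\rho_i$. Thus

$$\mathbb P(s_{n+1}\ge\tau)=\mathbb E\bar p\ge1-\alpha+4\delta-\omega-\delta\ge1-\alpha .$$

**The certified threshold.** With probability at least $1-2\omega$, Step 2 is feasible and the average of the $\rho_i$ is at most $2\delta$. In that case $\bar p\ge1-\alpha+2\delta$. Given the inputs and the sets, the labels are independent with laws $P_{X_i}$. Except with further probability $\omega$, the number of scores below $\tau$ is therefore at most $(\alpha-\delta)(n+1)\le\alpha(n+1)-1$. This number is an integer, so it is at most $j-1$, and $\hat\theta\ge\tau$. The total failure probability is at most $3\omega\le\delta$. ∎

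## B Proofs of the Lower Bounds

We encode random words as masks, in such a way that a predicted mask must guess $w$ symbols of the word to reach IoU $\tau$. We then relabel the symbols at random, so that a loss using few samples cannot tell whether good guesses exist.

### B.1 The Construction

**Words.** Fix odd integers $w<d$ and a DNF formula $F$ on $d$ variables. Suppose that $F$ has $h\ge1$ distinct terms, each consisting of $w$ literals on distinct variables. The literal $(i,a)$ asserts $z_i=a$. Fix laws $\mu_0,\mu_1$ on $\{0,1\}^d$ whose marginals agree on every set of fewer than $D$ coordinates. Let $q$ be a large integer and put $B=q^h$. Below, $o(1)$ refers to $q\to\infty$ with $d,F,\alpha,\tau$ fixed.

The $i$-th *block* of symbols is $\Sigma_i=\{i\}\times\{0,1\}\times\mathbb Z_q^h$, and $\Sigma=\bigcup_i\Sigma_i$. A *word* consists of one symbol from each block. Given a law $\mu$ on $\{0,1\}^d$, generate a word $v$ as follows.

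1. Draw $z\sim\mu$.
2. Independently for each term $T$, draw a vector $(U_\ell^T)_\ell\in\mathbb Z_q^{2d}$, indexed by the literals, uniformly subject to $\sum_{\ell\in T}U_\ell^T=0$.
3. Put $U_\ell=(U_\ell^T)_T\in\mathbb Z_q^h$ and $v_i=(i,z_i,U_{(i,z_i)})$.

The constraint of a term affects a set of literals only if the set contains the whole term. So, given $z$, the law of $v_I=(v_i)_{i\in I}$ depends only on $z_I$, and

$$v_I\text{ is uniform on }B^{|I|}q^{-t}\text{ values},\tag{5}$$

where $t\le h$ is the number of terms contained in $\{(i,z_i):i\in I\}$.

**Majorities.** Give $\Omega=\{-1,1\}^\Sigma$ the uniform law. For $A\subseteq\Sigma$ of odd size, put $f_A(g)=\operatorname{sign}\sum_{\sigma\in A}g_\sigma$. For a word $W$ and a subset $A\subseteq W$ of size $j$, put

$$\kappa_j=\mathbb E\big|\mathbb E[f_W\mid g_A]\big|,\qquad\gamma=\kappa_w-\kappa_{w-1}.$$

We have $\kappa_0=0$, and $\kappa_j$ is nondecreasing by Jensen's inequality.

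Let $R_j$ be a sum of $j$ independent fair signs. Given $\sum_{\sigma\in A}g_\sigma=s\ge0$, the mean of $f_W$ is $\mathbb P(-s<R_{d-j}\le s)$, and this mean is odd in $s$. For fixed $j$ and $s$, the interval contains $s$ attainable values, each with probability asymptotic to $\sqrt{2/(\pi d)}$. Hence $\sqrt d\,\kappa_j\to\sqrt{2/\pi}\;\mathbb E|R_j|$ as $d\to\infty$. Since $w$ is odd,

$$\sqrt d\,\gamma\to\sqrt{2/\pi}\,\big(\mathbb E|R_w|-\mathbb E|R_{w-1}|\big)=\sqrt{2/\pi}\;\mathbb P(R_{w-1}=0)>0.\tag{6}$$

**Masks.** Put

$$p=\frac{\tau}{1+\tau}<\frac12,\qquad\bar\kappa=\kappa_w-\frac\gamma8,\qquad K=\frac{\tau(p-\bar\kappa/2)}{1-\tau}.$$

For large $d$ we have $0<K<\tau/(1-\tau)$. The image consists of $N_0$ ordinary pixels, divided equally among the points $g\in\Omega$, and a *core* of $\lceil KN_0\rceil$ further pixels. The query pixel lies in the core.

For $f:\Omega\to[-1,1]$ of mean zero, the random mask $Y_f$ contains the core, and contains each pixel assigned to $g$ independently with probability $p(1+f(g))$. We write $Y_W$ when $f=f_W$, and call the mask *blank* when $f=0$.

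Finally, let $\pi$ permute each block. For $a\in\{0,1\}$, let $P_a^\pi$ be the law of $Y_{\pi(v)}$ when $v$ is generated from $\mu_a$. Put $\bar P^\pi=(P_0^\pi+P_1^\pi)/2$.

### B.2 Helpful Lemmas

**Lemma B.1.** *There is $c_1=c_1(w,\tau)>0$ such that, for every large odd $d$, there is $M=M(d,w)$ with the following property. For each $q$, one can choose $N_0$ so that, with $\xi=B^{-w}$, the following hold for all words $W$.*

*(a) Each $A\subseteq\Sigma$ of size $w$ has a mask $c_A$ such that $\mathbb P(\mathrm{IoU}(Y_W,c_A)\ge\tau+c_1/\sqrt d)\ge1-\xi$ whenever $A\subseteq W$.*

*(b) Each mask $c$ has a set $\Gamma(c)$ of at most $M$ symbols such that $\mathbb P(\mathrm{IoU}(Y_W,c)\ge\tau)\le\xi$ whenever $|W\cap\Gamma(c)|<w$. The same bound holds for the blank mask.*

*(c) If $w=1$, each mask $c$ has at most one symbol, called its lead, such that the bound in (b) also holds whenever $W\cap\Gamma(c)$ is a single symbol other than the lead.*

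*Proof.* For a mask $c$, let $(1+\varphi_c(g))/2$ be the fraction of the pixels assigned to $g$ that lie in $c$. Thus $|\varphi_c|\le1$. Define

$$V=\frac{|c\cap Y_f|-\tau|c\cup Y_f|}{N_0}=\frac{(1+\tau)|c\cap Y_f|-\tau|c|-\tau|Y_f|}{N_0}.$$

Let the core have $K'N_0$ pixels, of which $K_cN_0$ lie in $c$. Using $(1+\tau)p=\tau$, $\mathbb Ef=0$ and $K_c\le K'$, we obtain

$$\mathbb EV=K_c-\tau K'-\tau p+\frac\tau2\langle\varphi_c,f\rangle\le\frac\tau2\big(\langle\varphi_c,f\rangle-\bar\kappa\big)+O(1/N_0),$$

with equality if $c$ contains the core. Each random pixel enters $N_0V$ with coefficient $1$ or $-\tau$, so $\operatorname{Var}V\le1/N_0$. By Chebyshev's inequality, $V-\mathbb EV\to0$ in probability as $N_0\to\infty$, uniformly in $c$ and $f$.

For (a), let $c_A$ contain the core and satisfy $\varphi_{c_A}=f_A$. If $A\subseteq W$, then $\mathbb E[f_W\mid g_A]$ has the sign of $f_A$, so $\langle f_A,f_W\rangle=\kappa_w$. Hence $\mathbb EV\to\tau\gamma/16$. For large $N_0$, the image has at most $N_0/(1-\tau)$ pixels, and $V\ge\tau\gamma/20$ with probability at least $1-\xi$. On that event $\mathrm{IoU}\ge\tau+\tau(1-\tau)\gamma/20$. Now apply (6).

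For (b) and (c), it suffices to show

$$\langle\varphi_c,f\rangle\le\kappa_w-3\gamma/16.\tag{7}$$

Indeed, (7) gives $\mathbb EV\le-\tau\gamma/32+O(1/N_0)$, so $V<0$ with probability at least $1-\xi$ for large $N_0$. For the blank mask, (7) follows from $\kappa_w\ge\gamma$.

Put $\eta=2^{-d}\gamma/16$. Let $\Gamma(c)$ be the union of all sets $A$ with $|A|\le d$ whose Fourier coefficient satisfies $|\hat\varphi_c(A)|\ge\eta$. Parseval's identity gives $|\Gamma(c)|\le M:=d/\eta^2$.

Let $A_0=W\cap\Gamma(c)$. The Fourier expansion of $f_W-\mathbb E[f_W\mid g_{A_0}]$ involves at most $2^d$ sets, with coefficients bounded by one. Each of these sets contains a symbol outside $\Gamma(c)$, so $|\hat\varphi_c|<\eta$ on it. Therefore

$$\langle\varphi_c,f_W\rangle\le\big\langle\varphi_c,\mathbb E[f_W\mid g_{A_0}]\big\rangle+\gamma/16 .$$

If $|A_0|<w$, the first term on the right is at most $\kappa_{w-1}$, which gives (7).

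If $w=1$, call $\sigma$ the lead of $c$ when $\hat\varphi_c(\{\sigma\})>3/4$. By Parseval's identity there is at most one lead. If $A_0=\{\sigma\}$ and $\sigma$ is not the lead, the first term equals $\kappa_1\hat\varphi_c(\{\sigma\})\le\frac34\kappa_1$. Since $\gamma=\kappa_1$, this again gives (7). ∎

**Lemma B.2.** *Let $S$ be a $k$-sample loss with $k\le\sqrt B$, and let $\pi$ be uniformly random. For any two of the three laws $P_0^\pi,P_1^\pi,\bar P^\pi$, denoted $P^\pi$ and $Q^\pi$,*

$$\mathbb E_\pi\Delta_S(P^\pi,Q^\pi)\le8\cdot3^dB^{(3-D)/2}.$$

*In particular, for large $q$, any prescribed sum of two such excesses is at most $B^{2-D/2}$ for some $\pi$.*

*Proof.* We pass from $S(P^\pi,P^\pi)$ to $S(Q^\pi,P^\pi)$ by changing the laws of the $k$ model samples one at a time. Consider one step. Condition on the other $k$ words, including that of the label, before they are permuted. Let $O_i$ be the set of symbols they use in block $i$, so $|O_i|\le k$. Let $\psi(v)$ be the expectation of $s$, over $\pi$ and the random pixels, when the remaining word is $v$. Then $|\psi|\le4$.

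Replacing a symbol $v_i\notin O_i$ by another symbol outside $O_i$ does not change $\psi$. This is because their transposition fixes the other words and preserves the law of $\pi$.

Choose $o_i\in\Sigma_i\setminus O_i$. Let $v^I$ be the word that equals $v$ on $I$ and $o$ elsewhere, and put

$$\psi_I(v)=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\psi(v^{I'}).$$

Then $\psi=\sum_{I\subseteq[d]}\psi_I$. The function $\psi_I$ depends only on $v_I$ and satisfies $|\psi_I|\le4\cdot2^{|I|}$. It vanishes if $v_i\notin O_i$ for some $i\in I$, since its terms then cancel in pairs.

If $|I|<D$, then $v_I$ has the same law under $\mu_0$ and $\mu_1$, so $\mathbb E\psi_I$ does not change in this step. If $|I|\ge D$, apply (5) to $D$ of the indices in $I$. This shows that $\psi_I(v)\ne0$ with probability at most $k^DB^{1-D}$ under either law.

Since $\sum_I2^{|I|}=3^d$, one step changes the expectation by at most $8\cdot3^dk^DB^{1-D}$. Multiply by $k$ and use $k\le\sqrt B$. ∎

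In the next two proofs, $d$ is the largest odd integer at most $(c_1/\varepsilon)^2$. Thus $d$ is of order $\varepsilon^{-2}$, and the masks of Lemma B.1(a) reach IoU $\tau+\varepsilon$. After fixing $\pi$ by Lemma B.2, we drop it from the notation and write $W=\pi(v)$.

### B.3 Proof of Theorem 3.1

Take $w=1$ and $F=z_1\vee\dots\vee z_d$, so $h=d$. Let $\mu_1$ and $\mu_0$ be uniform on the strings of odd and even parity, so $D=d$. Put $b=B/q$ and $m=db$. For large $q$ we have $m\le B$, so $k\le\sqrt B$.

Given $z$, the symbols of $W$ are independent. If $z_i=1$, then $W_i$ is uniform on a fixed set of $b$ symbols, which we call *common*. If $z_i=0$, it is uniform on $B$ other symbols.

**The data.** Define $\lambda$ and $\delta$ by

$$\alpha=1-\lambda+\tfrac65\lambda2^{-d},\qquad\delta=\tfrac1{10}\lambda2^{-d}.$$

For large $d$, $\lambda\in(0,1)$. With probability $1-\lambda$, the input is a special image whose mask is blank. Otherwise the input is uniform on images indexed by $(j,a)\in[n']\times\{0,1\}$, where $n'=(n+1)q$. For a secret string $e\in\{0,1\}^{n'}$, the image $(j,a)$ has mask law $P_{a\oplus e_j}$.

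The model is exact on the special image and reports $\bar P$ on all others. It does not depend on $e$. Choose $\pi$ so that $\Delta_S(P_0,\bar P)+\Delta_S(P_1,\bar P)\le B^{2-d/2}$. For $d\ge8$, the excess risk is then at most $m^{-d/4}$ for every $e$.

**The benchmark.** On images with law $P_1$, predict $c_{\{\sigma\}}$ for all $db$ common symbols $\sigma$. Odd parity guarantees that $W$ contains one of them. On images with law $P_0$, use only the common symbols of the first $d-1$ blocks. These all miss $W$ with probability $2^{-(d-1)}$. On the special image, predict nothing.

By Lemma B.1(a), the error rate at IoU $\tau+\varepsilon$ is at most $1-\lambda+\lambda2^{-d}+\xi$, which is at most $\alpha-\delta$ for large $q$. Hence, for every $e$,

$$\mathrm{OPT}_m(\alpha-\delta,\tau+\varepsilon)\le\lambda\big(d-\tfrac12\big)b.\tag{8}$$

**Any set under the mixture.** Fix a set $L$. Let $a_i$ be the fraction of common symbols in block $i$ that are leads of members of $L$. Then $\sum_ia_i\le|L|/b$. Under $\bar P$ the string $z$ is uniform, so $W$ contains none of these common leads with probability

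$$\prod_i\Big(1-\frac{a_i}2\Big)=2^{-d}\prod_i\big(1+(1-a_i)\big)\ge2^{-d}\Big(1+d-\frac{|L|}b\Big).$$

On this event, Lemma B.1 leaves three ways for a member $c$ to reach IoU $\tau$:

- its lead is not common and lies in $W$, which has probability at most $1/B$;
- $W$ contains two symbols of $\Gamma(c)$, which has probability at most $M^2/b^2$;
- the exceptional event of the lemma occurs, which has probability at most $\xi=1/B$.

The sum of these bounds is $o(1/b)$. Uniformly in $L$, it follows that

$$1-\mathrm{cov}_{\bar P}(L,\tau)\ge2^{-d}(1+d)-\big(2^{-d}+o(1)\big)\frac{|L|}b.\tag{9}$$

On the special image, the error probability is at least $1-\xi|L|=1-o(1)|L|/b$.

**Any procedure.** Suppose that, for every $e$, the procedure has expected size at most $1+\frac1{4d}$ times the benchmark. By (8), $\mathbb E|\hat C|\le\lambda(d-\frac14)b$.

Draw $e$ uniformly. The test image shares its index $j$ with a calibration image with probability at most $n/n'\le1/q$. Otherwise, if it is not the special image, its mask has law $\bar P$ given everything the procedure sees. By (9), the error rate at IoU $\tau$, averaged over $e$, is at least

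$$1-\lambda+\lambda2^{-d}(1+d)-\lambda2^{-d}\big(d-\tfrac14\big)-o(1)=1-\lambda+\tfrac54\lambda2^{-d}-o(1).$$

This exceeds $\alpha$ once $q$ is large, uniformly in the loss, $n$ and the procedure. So some $e$ violates either the size bound or the coverage bound. Since $d$ is of order $\varepsilon^{-2}$, there is $c>0$ with $d/4\ge c/\varepsilon^2$ and $1/(4d)\ge c\varepsilon^2$. ∎

### B.4 Proof of Theorem 3.2

We use the following result.

> **Sherstov (2022, Theorem 1.2 of the full version, with $C=1$).** For every fixed $\zeta'>0$, there are DNF formulas $F$ on $d$ variables, of width bounded independently of $d$, such that every real polynomial within $\frac12-\frac1d$ of $F$ on all of $\{0,1\}^d$ has degree $\Omega(d^{1-\zeta'})$.

Take $\zeta'=\zeta/4$, and let $D$ be the least degree of such a polynomial. Let $w$ be an odd bound on the width. Splitting each short term over the values of additional variables, and deleting duplicates, gives every term exactly $w$ literals without changing $F$.

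By linear programming duality, there is a function $\nu$ on $\{0,1\}^d$ with $\sum_z|\nu(z)|=2$ that is orthogonal to all polynomials of degree less than $D$ and satisfies $\sum_z\nu(z)F(z)>1-2/d$. Its positive and negative parts are probability laws $\mu_1$ and $\mu_0$. Their marginals agree on every set of fewer than $D$ coordinates, and

$$\mu_1(F=1)\ge1-2/d,\qquad\mu_0(F=1)\le2/d .$$

Put $m=hB^w/q$, $P=P_1$ and $Q=P_0$, and take the constant of the theorem to be $1/(2w)$. For $q\ge h$ we have $m\le B^w$, so $k\le\sqrt B$. Since $D=\Omega(\varepsilon^{-2+\zeta/2})$, Lemma B.2 gives a permutation with

$$\Delta_S(P,Q)+\Delta_S(Q,P)\le m^{-(D/2-2)/w}\le m^{-1/\varepsilon^{2-\zeta}}$$

for all small $\varepsilon$ and large $q$.

By (5), the symbols of a satisfied term form one of $B^w/q$ possible sets $A$. List the masks $c_A$ for all these sets and all $h$ terms. This uses at most $m$ masks. By Lemma B.1(a), the coverage of this list under $P$ at $\tau+\varepsilon$ is at least $1-2/d-\xi$.

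If $F(z)=0$, then by (5) any $w$ prescribed symbols all lie in $W$ with probability at most $B^{-w}$. By Lemma B.1(b), any mask then reaches IoU $\tau$ with probability at most $(M^w+1)B^{-w}$. For every $L$ with $|L|\le100m$,

$$\mathrm{cov}_Q(L,\tau)\le\frac2d+\frac{100\,h\,(M^w+1)}q .$$

Taking $\varepsilon$ small and then $q$ large proves both coverage claims. ∎

## C Proof of Theorem 3.3

**Part (a).** With the Kullback–Leibler divergence in nats,

$$\Delta_{S_r}(P,Q)=\frac{\mathbb E_H\mathrm{KL}(P^H\|Q^H)}{r\log2}.$$

Lemma A.1, Pinsker's inequality and Jensen's inequality give

$$\mathbb E\,\rho_{m,\varepsilon}(P_X,Q_X)\le\sqrt{\frac{r\log2}2\cdot\frac{\delta^2}{2r}}+(m+1)e^{-r\varepsilon^2/8}\le\delta .$$

**Part (b).** We use the standard telescoping of entropy along a martingale. Let $d$ be the largest odd integer at most $1/(11\varepsilon^2)$, so $d\ge1/(33\varepsilon^2)$. Put $l=1+\lfloor\log_2m\rfloor$. Take $d$ blocks of symbols, each a copy of $\{0,1\}^l$, and define $\Omega$ and $f_W$ as in Appendix B.1. The pixels are now the points of $\Omega$.

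Put $y_W=\{g:f_W(g)=1\}$ and $c_\sigma=\{g:g_\sigma=1\}$. If $\sigma\notin W$, then $\mathrm{IoU}(y_W,c_\sigma)=1/3$. If $\sigma\in W$, it equals $t:=(1+\kappa_1)/(3-\kappa_1)$, where

$$\kappa_1=2^{-(d-1)}\binom{d-1}{(d-1)/2}\ge\frac1{\sqrt{2d}} .$$

Hence $t-\frac13\ge\frac49\kappa_1>\varepsilon$.

Draw $W$ uniformly and reveal its $dl$ bits one at a time. Let $P_j$ be the conditional law of $y_W$ after $j$ bits. These laws form a martingale, and $S(Q,P)$ is linear in $P$. Therefore

$$\sum_{j=1}^{dl}\mathbb E\,\Delta_S(P_j,P_{j-1})=\sum_{j=1}^{dl}\mathbb E\big[S(P_{j-1},P_{j-1})-S(P_j,P_j)\big]\le1 .$$

For some $j$ and some values of the first $j$ bits, it follows that

$$\Delta_S(P_j,P_{j-1})\le\frac1{dl}\le\frac{33\,\varepsilon^2}{\log_2m}.$$

In the block containing bit $j$, exactly $2^{l-1}\le m$ symbols have the revealed value at that position. Let $L$ consist of their masks $c_\sigma$. Then $\mathrm{cov}_{P_j}(L,t)=1$ and $\mathrm{cov}_{P_{j-1}}(L,t-\varepsilon)=1/2$. Thus $\rho_{m,\varepsilon}(P_j,P_{j-1})\ge1/2$. ∎
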